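# How Many Digits of a Shot Average Are Private? Quantum Differential Privacy and the Arithmetic of the Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shot noise has been proposed as a free source of quantum differential privacy, because an average of $n$ shots is nearly Gaussian. We ask how many digits of that average can be published before this reasoning fails. For every observable, rounding to somewhat fewer than $\log_2 n$ bits makes the Gaussian privacy budget valid at finite $n$, with an error independent of the dimension. In a noiseless circuit this threshold is sharp unless the observable is a projector. Under depolarizing noise of strength $p$, the threshold depends on the arithmetic of the spectrum. If the eigenvalues are algebraic and their differences span a space of dimension $k\ge2$ over $\mathbb Q$, it lies, to leading order, at
$$\log_2 n+\tfrac{k-1}{2}\log_2(pn)\quad\text{bits}.$$
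For weak noise, crossing it turns asymptotically perfect privacy into none. For fixed noise, we determine the asymptotic privacy profile for every spectrum, in terms of a Gaussian wrapped around a torus. One consequence is that taking more shots can turn an almost completely revealing output into an almost perfectly private one.

## I. Introduction

Quantum algorithms in simulation, optimization and learning usually end by estimating an expectation value. The device measures an observable $n$ times and reports the average. When the input state encodes sensitive records, we need to know what this one number reveals.

Differential privacy [1] was carried over to quantum states by Zhou and Ying [2], who obtained it from circuit noise. Li et al. [3] proposed using shot noise instead. They measure a projection operator, model the average as a Gaussian by the central limit theorem, and conclude that fewer shots give more privacy. Later work on private training uses the Gaussian model for general observables, together with added noise [4], [5]. Mukherjee et al. [6] give an exact binomial analysis for counting queries, which again have two outcomes.

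However, the central limit theorem controls the probabilities of intervals, while privacy concerns all events. If the eigenvalues are $0$, $1/\sqrt2$ and $1$, the exact average determines how often each one occurred. The average of a projector has no such hidden digits. This suggests the question studied here: *for a given observable, how many bits of the shot average are protected by shot noise, and what do the remaining bits reveal?*

We know of no earlier treatment of this question, but several ideas have precedents. Privacy from the randomness of a sum was studied in [7], [8]. Mironov [9] showed that the low-order bits of floating-point noise can break privacy. The leak studied here occurs in exact arithmetic. Diophantine conditions and random lattices appear in refinements of the central limit theorem [10], [11], and decoding several integers from one real number is the basis of real interference alignment [12]. Our Lemma 1 is a uniform, finite-$n$ relative of the universal local bounds of Dolgopyat and Sarig [13]. Conditioning on the depolarized shots is the privacy blanket idea of [14].

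Our contributions are the following.

- We prove a finite-shot, dimension-free guarantee for every observable, with no added noise (Theorem 1). Without circuit noise, projectors are the only observables for which the Gaussian model survives beyond $\log_2 n$ bits (Theorem 2).
- Under depolarizing noise, we find the precision up to which the Gaussian model is valid, and the precision beyond which everything in the exact average leaks. These are two Diophantine exponents of the spectrum, and they coincide for algebraic spectra and for almost all spectra (Theorems 3 and 5).
- We give an asymptotic formula for the privacy profile that also holds between the two thresholds (Theorem 4). It shows that the profile typically oscillates forever at the critical precision, and that privacy is not monotone in the number of shots (Corollary 1).

Section II fixes the model. Section III proves the theorems, first for noiseless and then for noisy circuits. Section IV works out examples, and Section V concludes.

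## II. Preliminaries

### A. Quantum circuits and measurements

A circuit applies a unitary to a state $\rho$ on $\mathbb C^D$, followed by the depolarizing channel $\rho\mapsto(1-p)\rho+pI/D$ with $0\le p<1$. We absorb the unitary into $\rho$. The measured observable is $M=\sum_{j=0}^J\lambda_jM_j$, where $M_j$ is a projector of rank $r_j$. We rescale it so that $0=\lambda_0<\dots<\lambda_J=1$.

One shot returns $\lambda_j$ with probability
$$q_j=(1-p)\operatorname{Tr}(M_j\rho)+pr_j/D .$$
These laws fill the simplex $Q_p=\{q:q_j\ge pr_j/D\}$. Write $\mu_q$ and $v_q$ for the mean and variance of a shot. The variance is concave in $q$, so $v_q\ge pv_*$, where $v_*>0$ is the variance for $I/D$.

Let $S$ be the total of $n$ independent shots. Reporting $S/n$ to $b$ bits means reporting which cell contains $S$, in a grid of spacing
$$\eta=n2^{-b}.$$
We allow real $b$. The offset of the grid is public, and is either fixed or uniformly random. In the random case, the cell and the offset together are equivalent to the left endpoint of the cell,
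$$Y=S-\eta U,\qquad U\text{ uniform on }[0,1]\text{ and independent of }S .$$
We write $P_\rho$ for the law of the output. The *Gaussian model* replaces $S$ by $\mathcal N(n\mu_q,nv_q)$ before rounding.

### B. From privacy budgets to privacy profiles

As in [2], [3], two states are *neighbors* if $\frac12\operatorname{Tr}|\rho-\sigma|\le d$. Their laws $q,q'$ are then within total variation distance $(1-p)d$. Conversely, every such pair in $Q_p$ comes from neighbors of the form $\sum_jc_jM_j$.

**Definition 1.** Let $H_\epsilon(P\|P')=\sup_B\,[P(B)-e^\epsilon P'(B)]$. The *privacy profile* $\delta_n(\epsilon)$ is the supremum of $H_\epsilon(P_\sigma\|P_\rho)$ over neighbors. The output satisfies $(\epsilon,\delta)$-quantum differential privacy (QDP) if $\delta_n(\epsilon)\le\delta$.

Changing both laws by $\gamma$ in total variation (TV) changes $H_\epsilon$ by at most $(1+e^\epsilon)\gamma$. Two standard Gaussians at distance $h$ have profile [15]
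$$g_\epsilon(h)=\Phi(h/2-\epsilon/h)-e^\epsilon\Phi(-h/2-\epsilon/h),$$
which increases continuously from $0$ to $1$ with $h$.

### C. The arithmetic of the spectrum

The eigenvalues generate a free abelian group of some rank $k$. Fix a basis $a=(a_1,\dots,a_k)$ and write $\lambda_j=\langle a,\zeta_j\rangle$. The vectors $\zeta_j$ generate $\mathbb Z^k$, and $\zeta_0=0$. Then $S=\langle a,Z\rangle$, where $Z$ is the sum of the $n$ observed vectors $\zeta_j$. The exact value of $S$ determines $Z$.

Let $\bar\zeta_q$ and $\Sigma_q$ be the mean and covariance of one such vector. We use the lattice local limit theorem [16] in the following form.

**(L)** Let $V$ be uniform on $[0,1)^k$ and independent of $Z$. Then $\mathrm{TV}\big(Z+V,\mathcal N(n\bar\zeta_q,n\Sigma_q)\big)\to0$, uniformly for $q$ in a compact set of strictly positive laws. In particular, $\mathrm{TV}(Z,Z+z)\to0$ for integer vectors $z=o(\sqrt n)$.

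The usual Fourier proof gives the uniformity, because the characteristic functions are uniformly smaller than one in modulus away from $2\pi\mathbb Z^k$.

Now let $k\ge2$. We split vectors as $z=(z_1,z')$ and put $\bar a=(a_2,\dots,a_k)/a_1$. Write $\|\cdot\|$ for the distance to the nearest integer point.

**Definition 2.** Let $\omega_1$ be the supremum of the $\omega$ for which $\|\langle\bar a,z'\rangle\|<|z'|^{-\omega}$ has infinitely many solutions $z'\in\mathbb Z^{k-1}$. Let $\omega_2$ be the same supremum for $\|m\bar a\|<m^{-\omega}$ with $m\in\mathbb N$. Set
$$\beta_-=\frac1{2\omega_2},\qquad\beta_+=\frac{\omega_1}2 .$$

Dirichlet's theorem gives $\beta_-\le(k-1)/2\le\beta_+$. For algebraic eigenvalues, Schmidt's theorem [17] states that $\omega_1=k-1$ and $\omega_2=1/(k-1)$. Hence
$$\beta_-=\beta_+=\frac{k-1}2 .$$
This covers every observable with algebraic matrix entries. By the Borel–Cantelli lemma, the same equality holds for almost every $\bar a$.

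## III. Quantum differential privacy of rounded shot averages

We begin with a guarantee that needs no circuit noise and no assumption on the spectrum. Some lower bound on the variance is necessary, since an eigenstate produces no shot noise. If $p>0$, the bound $v=pv_*$ holds for all states.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider the states with $v_q\ge v$, and put $h=(1-p)d\sqrt{n/v}$. Let $\epsilon\ge0$ and $0<\delta<1$ satisfy $g_\epsilon(h)\le\delta$. Set*
$$x=1+h+\sqrt{\ln(1/\delta)},\qquad \gamma=\frac1\eta+C\,\frac{x^3+\eta x}{\sqrt{nv}} .$$
*If $\gamma<1$, then for every observable and every offset the output satisfies*
$$\Big(\epsilon+\ln\frac{1+\gamma}{1-\gamma},\ 3\delta\Big)\text{-QDP}$$
*on these states. For a projector, the same holds for the unrounded average with $\gamma=Cx^3/\sqrt{nv}$.*

The proof compares $S$ with a Gaussian one cell at a time.

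**Lemma 1.** *Let $S$ be a sum of $n$ i.i.d. variables in $[0,1]$, with mean $n\mu$ and variance $s^2$. Let $G=\mathcal N(n\mu,s^2)$. Let $\eta,x\ge1$, and suppose that $\Delta=(x^3+\eta x)/s$ is below a small absolute constant. If $I$ is an interval of length $\eta$ whose center $c$ satisfies $|c-n\mu|\le xs$, then*
$$\left|\frac{\Pr(S\in I)}{G(I)}-1\right|\le\frac1\eta+O(\Delta).$$
*For $\{0,1\}$-valued variables, $\eta=1$ and $c\in\mathbb Z$, the term $1/\eta$ can be omitted.*

*Proof.* Let $K(\xi)=\ln\mathbb Ee^{\xi S}$. The summands lie in $[0,1]$, so $|K'''|\le K''$ and $e^{-|\xi|}\le K''(\xi)/s^2\le e^{|\xi|}$. Hence $K'(\xi)=c$ for some $|\xi|\le2x/s$. For this $\xi$,
$$K(\xi)-\xi c=-\int_0^\xi tK''(t)\,dt=-\frac{(c-n\mu)^2}{2s^2}+O(x^3/s).$$
Let $\Pr_\xi$ be the law tilted by $e^{\xi S}$. On $I$ we have $|\xi(S-c)|\le\Delta$. Therefore
$$\frac{\Pr(S\in I)}{G(I)}=(1+O(\Delta))\,\frac{\sqrt{2\pi}\,s}{\eta}\,{\Pr}_\xi(S\in I).\tag{1}$$

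Under the tilt, $S-c$ is centered and has variance $\tilde s^2=(1+O(\Delta))s^2$. Let $\chi(t)=\mathbb E_\xi e^{2\pi it(S-c)}$. For two independent tilted summands $X,X'$ and $|t|\le1$, concavity of the sine on $[0,\pi]$ gives
$$|\mathbb E_\xi e^{2\pi itX}|^2=1-2\,\mathbb E_\xi\sin^2\pi t(X-X')\le1-4\operatorname{Var}_\xi(X)\sin^2\pi t .$$
Thus $|\chi(t)|\le\exp(-2\tilde s^2\sin^2\pi t)$ on $[-1,1]$. For $|t|\le1/(8\pi)$ we also have the standard estimate [18, Ch. V, Lemma 1]
$$|\chi(t)-e^{-2\pi^2\tilde s^2t^2}|\le C\tilde s^2|t|^3e^{-\tilde s^2t^2}.$$
Together these give
$$\int_{-1/2}^{1/2}\chi(t)\,dt=\frac1{\sqrt{2\pi}\,\tilde s}+O(s^{-2}).\tag{2}$$
In the $\{0,1\}$ case the left side equals $\Pr_\xi(S=c)$, and (1) finishes the proof.

In general we use Selberg's functions $f_-\le\mathbf 1_{I-c}\le f_+$ [19]. Their Fourier transforms vanish outside $[-1,1]$, and on that interval
$$\hat f_\pm(t)=F(t)\frac{\sin\pi\eta t}{\pi t}\pm(1-|t|)\cos\pi\eta t,\qquad F(t)=\pi t(1-|t|)\cot\pi t+|t| .$$
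The function $F$ is Lipschitz, with $F(0)=1$ and $F(\pm1)=0$. Hence
$$|\hat f_\pm(t)-(\eta\pm1)|\le C\eta^2|t|,\qquad|\hat f_\pm(t)|\le C\eta(1-|t|).$$
Use the first bound and (2) for $|t|\le1/2$, and the second bound for $|t|>1/2$. This gives
$$\mathbb E_\xi f_\pm(S-c)=\int\hat f_\pm\chi=\frac{\eta\pm1}{\sqrt{2\pi}\,\tilde s}+O(\eta^2/s^2).$$
Substituting in (1) proves the lemma. ∎

*Proof of Theorem 1.* It suffices to treat a fixed offset. Put $\Delta=(x^3+\eta x)/\sqrt{nv}$, which is small if $C$ is large. Let $q,q'$ be the laws of neighbors $\rho,\sigma$.

Their means differ by at most $(1-p)d$. So do their variances, since $v_q=\min_{0\le c\le1}\mathbb E(X-c)^2$. Thus $v_{q'}/v_q=1+O(h/\sqrt{nv})$.

Let $W$ be the union of the cells that come within $2x\sqrt{nv_q}$ of $n\mu_q$. Bernstein's inequality gives $P_\rho(W^c)\le2e^{-x^2}\le\delta$. All of $W$ lies within $O(x)$ standard deviations of both means.

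Put $G=\mathcal N(n\mu_q,nv_q)$ and $G'=\mathcal N(n\mu_{q'},nv_q)$. On $W$, the densities of $G'$ and $\mathcal N(n\mu_{q'},nv_{q'})$ have ratio $1+O(\Delta)$. Lemma 1 therefore gives, for each cell $I\subset W$,
$$P_\rho(I)\le(1+\gamma)G(I),\qquad P_\sigma(I)\ge(1-\gamma)G'(I).$$
For any union $B$ of cells, it follows that
$$P_\rho(B)\le\delta+(1+\gamma)\big(e^\epsilon G'(B\cap W)+\delta\big)\le3\delta+e^\epsilon\frac{1+\gamma}{1-\gamma}P_\sigma(B).$$
For a projector, use unit cells centered at the integers and the last part of Lemma 1. ∎

For example, $\eta=(nv)^{1/4}$ gives $\gamma=O(x^3(nv)^{-1/4})$, and the rounding error is negligible compared with the shot noise. The next theorem shows that both the condition $\eta>1$ and the cost of order $1/\eta$ are real.

**Theorem 2.** *Let $p=0$, and let $M$ have an eigenvalue $\alpha\in(0,1)$. Let $\rho$ be an equal mixture of eigenstates for $0$ and $1$, and let $\sigma=(1-d)\rho+d|\alpha\rangle\langle\alpha|$. Put $\pi_1=nd(1-d)^{n-1}$.*

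*For the unrounded average, $H_\epsilon(P_\sigma\|P_\rho)\ge\pi_1$ for every $\epsilon$. For a random offset and $f=\eta-\lfloor\eta\rfloor>0$,*
$$H_\epsilon(P_\sigma\|P_\rho)\ge\frac w\eta\Big(\pi_1-\lfloor\eta\rfloor(e^\epsilon-1)\Big),\qquad w=\min\{\alpha,1-\alpha,f,1-f\}.$$

*Proof.* Under $\rho$, the total $S$ is an integer. Under $\sigma$, exactly one shot returns $\alpha$ with probability $\pi_1$, and then $S\in\alpha+\mathbb Z$. This proves the first claim.

The interval $E=(0,1-f]\cap(\alpha-f,\alpha]$ has length $w$. Let $B=\{Y\bmod1\in E\}$. Given $S$, the variable $Y$ is uniform on an interval made of $\lfloor\eta\rfloor$ full periods and the piece $(S-f,S]$. Hence $\Pr(B\mid S)\ge\lfloor\eta\rfloor w/\eta$, with equality when $S\in\mathbb Z$. When $S\in\alpha+\mathbb Z$, this probability is larger by $w/\eta$. Evaluating $P_\sigma(B)-e^\epsilon P_\rho(B)$ gives the bound. ∎

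Take $d=1/n$. Both variances tend to $1/4$, so the Gaussian model predicts $\delta\to0$ even at $\epsilon=0$. But $\pi_1\ge1/e$. For each fixed $\eta<1$, no finite $\epsilon$ makes $\delta$ tend to zero. For each fixed $\eta>1$, any $\epsilon>\ln\frac{\eta+1}{\eta-1}$ does, by Theorem 1. The noiseless threshold is therefore exactly $b=\log_2n$.

We now turn to noisy circuits. About $N=pn$ shots are depolarized, and these explore all $k$ directions of $\mathbb Z^k$. Their effect is governed by the lattice
$$\Lambda=\big\{\big(\langle a,z\rangle/\eta,\ z'/\sqrt N\big):z\in\mathbb Z^k\big\}.\tag{3}$$

**Lemma 2.** *Let $k\ge2$, $N\to\infty$ and $\eta\asymp N^{-\beta}$ with $\beta\ge0$. If $\beta<\beta_-$, the covering radius of $\Lambda$ tends to $0$. If $\beta>\beta_+$, the length of its shortest nonzero vector tends to infinity.*

*Proof.* Let $\beta>\beta_+$. A nonzero vector of bounded length must have $0<|z'|=O(\sqrt N)$ and $\|\langle\bar a,z'\rangle\|=O(N^{-\beta})$. For $\omega_1<\omega<2\beta$, this contradicts the bound $\|\langle\bar a,z'\rangle\|\ge c|z'|^{-\omega}$ when $N$ is large.

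The dual lattice consists of the vectors
$$\big(\eta m/a_1,\ \sqrt N(y-m\bar a)\big),\qquad m\in\mathbb Z,\ y\in\mathbb Z^{k-1}.\tag{4}$$
A nonzero dual vector of bounded length has $0<|m|=O(N^\beta)$ and $\|m\bar a\|=O(N^{-1/2})$. If $\beta<\beta_-$, this is impossible for large $N$ in the same way. By the transference theorem [20], the covering radius times the length of the shortest dual vector is at most $k/2$. ∎

**Theorem 3.** *Fix an observable with $k\ge2$. Let $p=p_n$ satisfy $pn\to\infty$, and let*
$$b=\log_2n+\beta\log_2(pn)+O(1),\qquad\beta\ge0 .$$
*The following hold for every offset.*

*(a) If $\beta<\beta_-$, the TV distance between the output and its Gaussian model tends to $0$, uniformly over all states.*

*(b) Suppose also that $p\to0$ and $\sqrt{p/n}\ll d\ll1/\sqrt n$, and consider only states with $v_q\ge1/8$. If $\beta<\beta_-$, then $\delta_n(0)\to0$. If $\beta>\beta_+$, then $\delta_n(\epsilon)\to1$ for every $\epsilon$.*

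*Proof.* (a) Put $N=pn$. Choose $\beta<\beta'<\beta_-$, and set $\eta'=N^{-\beta'}$ and $Y'=S-\eta'U$. Fix $L\ge1$. By Lemma 2, for each $t\in[0,L]$ there is $z\in\mathbb Z^k$ with
$$|\langle a,z\rangle-t|=o(\eta'),\qquad|z|=o(\sqrt N),$$
uniformly in $t$.

Each shot is, with probability $p$, a measurement of $I/D$. Condition on which shots these are and on the outcomes of the others. With probability tending to one there are at least $N/2$ of them. Applying (L) to these shots gives $\mathrm{TV}(Z,Z-z)=o(1)$, uniformly in the state. Consequently
$$\mathrm{TV}(Y',Y'-t)\le\mathrm{TV}(Z,Z-z)+|\langle a,z\rangle-t|/\eta'=o(1).$$
Averaging over $t$ shows that $Y'$ is within $o(1)$ of $Y'-LU'$, where $U'$ is another independent uniform variable.

The density of $S-LU'$ at $y$ is $\Pr(S\in[y,y+L])/L$. Let $G\sim\mathcal N(n\mu_q,nv_q)$. Since $nv_q\ge Nv_*\to\infty$, Lemma 1 and Chebyshev's inequality give
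$$\mathrm{TV}(S-LU',\,G-LU')\le1/L+o(1).$$
Bounded shifts change $G$ by $o(1)$ in TV. Hence $\mathrm{TV}(Y',G)\le1/L+o(1)$. As $L$ is arbitrary, $\mathrm{TV}(Y',G)\to0$.

Finally, $S$ and $Y'$ lie in the same cell unless $Y'$ is within $\eta'$ of a grid point. Under $G$, that event has probability $O(\eta'/\eta+\eta'/\sqrt{nv_q})=o(1)$.

(b) The first claim follows from (a), because the Gaussian models of neighbors are within $O(d\sqrt n)$ in TV.

For the second claim, let $\Pi$ be the orthogonal projection onto $\zeta_J^\perp$. Since $k\ge2$, some $j$ has $\Pi\zeta_j\ne0$. Fix a large $R$. Take the two states of Theorem 2, with $\alpha=\lambda_j$ and mixing weight $R\sqrt{p/n}$. For large $n$ this weight is below both $d$ and $p$, and both variances tend to $1/4$.

Under either state, each summand of $\Pi Z$ is nonzero with probability at most $2p$. So $\Pi Z$ has total variance $O(N)$, while its two means are at distance $\asymp R\sqrt N$. By Chebyshev's inequality, there are disjoint balls around the two means, of radius $\asymp R\sqrt N$, each of which has probability $1-O(R^{-2})$ under its own state.

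Suppose that two integer points project into the union of these balls and give the same cell. Their difference $z$ satisfies $|\langle a,z\rangle|<\eta$ and $|\Pi z|=O(R\sqrt N)$. The map $z\mapsto(\langle a,z\rangle,\Pi z)$ is linear and injective on $\mathbb R^k$, so $|z|=O(R\sqrt N)$. Thus $z$ gives a vector of bounded length in $\Lambda$, and Lemma 2 forces $z=0$.

The cell therefore identifies the ball, and $\delta_n(\epsilon)\ge1-O((1+e^\epsilon)R^{-2})$ for large $n$. Let $R\to\infty$. ∎

For fixed $p\in(0,1)$ we can describe the profile at every precision. Orthonormalize the linear forms $\langle a,z\rangle,z_2,\dots,z_k$, in this order, with respect to $\Sigma_q$. This gives a matrix $T_q$ with $T_q\Sigma_qT_q^{\mathsf T}=I$ and first row $a^{\mathsf T}/\sqrt{v_q}$. Let $T_q'$ consist of its other rows.

For neighbors $\rho,\sigma$ with laws $q,q'$, define
$$\theta=(\theta_1,\theta')=\sqrt n\,T_q(\bar\zeta_{q'}-\bar\zeta_q),\qquad \Lambda_q=\big\{\big(\langle a,z\rangle/\eta,\ T_q'z/\sqrt n\big):z\in\mathbb Z^k\big\}.$$
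Let $W(\theta')$ be the law of $(U,X')\bmod\Lambda_q$ on the torus $\mathbb R^k/\Lambda_q$, where $X'\sim\mathcal N(\theta',I_{k-1})$ is independent of $U$.

**Theorem 4.** *Fix any observable, $p\in(0,1)$ and $\epsilon\ge0$. Let $d=O(n^{-1/2})$ and $\eta=o(\sqrt n)$, and use a random offset. Uniformly over neighbors,*
$$H_\epsilon(P_\sigma\|P_\rho)=H_\epsilon\Big(\mathcal N(\theta_1,1)\otimes W(\theta')\ \Big\|\ \mathcal N(0,1)\otimes W(0)\Big)+o(1).\tag{5}$$

The first factor is the prediction of the Gaussian model. The second factor is the information in the low-order digits.

*Proof.* Publishing an independent uniform $V\in[0,1)^k$ does not change $H_\epsilon$. Put
$$X=T_q(Z+V-n\bar\zeta_q)/\sqrt n,\qquad\Gamma=T_q\mathbb Z^k/\sqrt n,\qquad\bar\eta=\eta/\sqrt{nv_q}.$$
We have $\Sigma_{q'}-\Sigma_q=O(d)$. So by (L), $X$ is within $o(1)$ of $\mathcal N(0,I)$ under $\rho$, and of $\mathcal N(\theta,I)$ under $\sigma$.

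We rewrite the observation $(V,Y)$ by three bijections. Each is the same under both states.

1. Knowing $V$ is equivalent to knowing $X\bmod\Gamma$.
2. Given $V$, knowing $Y$ is equivalent to knowing
$$t=\frac{Y+\langle a,V\rangle-n\mu_q}{\sqrt{nv_q}}=X_1-\bar\eta U .$$
3. Given $t$, subtract $(t,0)$ from $X\bmod\Gamma$ and divide the first coordinate by $\bar\eta$. The result is $(U,X')\bmod\Lambda_q$.

The observation is thus $\big(X_1-\bar\eta U,\ (U,X')\bmod\Lambda_q\big)$. Replace $X$ by its Gaussian approximation. Deleting the term $\bar\eta U$ then changes the joint law by at most $\bar\eta=o(1)$, and (5) follows. ∎

**Lemma 3.** *The main term $H$ on the right of (5) satisfies $g_\epsilon(|\theta_1|)\le H\le g_\epsilon(|\theta|)$. Moreover:*

*(i) If $(0,\theta')$ is within $\gamma$ of $\Lambda_q$, then $H\le g_\epsilon(|\theta_1|)+2\gamma$.*

*(ii) Let $x>0$ and $R\ge|\theta'|+x$. Suppose that every $\ell\in\Lambda_q$ with $|\ell_1|\le1$ and $|\ell'|\le2R$ has $|\ell'|\le\gamma$. Then $H\ge g_\epsilon(|\theta|)-(1+e^\epsilon)(\gamma+k/x^2)$.*

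*Proof.* The first two bounds are data processing.

In (i), $W(\theta')$ is a translate of $W(0)$ by a vector of length at most $\gamma$. This moves the uniform factor and the Gaussian factor by at most $\gamma$ each in TV.

In (ii), $|X'|\le R$ except with probability $k/x^2$. On that event, any representative of the observed torus point in $[0,1]\times\{|y|\le R\}$ recovers $X'$ to within $\gamma$. Apply the optimal half-space test for the two Gaussians to the recovered vector. Its answer changes only if $X$ is within $\gamma$ of the boundary, which has probability at most $\gamma$. ∎

The two extremes give two worst-case constants:
$$\kappa_1=(1-p)\max_{q\in Q_p}v_q^{-1/2},\qquad\kappa_2=(1-p)\max_{q\in Q_p}\max_{i,j}\big|\Sigma_q^{-1/2}(\zeta_i-\zeta_j)\big| .$$

**Theorem 5.** *Fix an observable with $k\ge2$, and fix $p\in(0,1)$ and $h>0$. Let $d=h/\sqrt n$ and $b=(1+\beta)\log_2n+O(1)$ with $\beta\ge0$. Use a random offset.*

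*(a) If $\beta<\beta_-$, then $\delta_n(\epsilon)\to g_\epsilon(\kappa_1h)$.*

*(b) If $\beta>\beta_+$, then $\delta_n(\epsilon)\to g_\epsilon(\kappa_2h)$. This is also the limit for the unrounded average.*

*(c) Both exponents are sharp. If $\beta>\beta_-$, then along a sequence of $n$ there are neighbors with equal means whose outputs stay a constant apart in TV. If $\beta<\beta_+$, then along a sequence of $n$ there are neighbors whose rounded outputs merge in TV, while their unrounded averages stay a constant apart.*

*(d) For almost every $\bar a$, at the critical value $\beta=(k-1)/2$,*
$$\liminf_n\delta_n(\epsilon)=g_\epsilon(\kappa_1h),\qquad\limsup_n\delta_n(\epsilon)=g_\epsilon(\kappa_2h).$$

*Proof.* The difference $q'-q$ is $(1-p)d$ times a convex combination of the vectors $e_i-e_j$. Hence $|\theta_1|\le\kappa_1h$ and $|\theta|\le\kappa_2h$. Both bounds are attained asymptotically: take an interior $q$ near a maximizer, and put $q'=q+(1-p)d(e_i-e_j)$.

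Let $\Lambda$ be the lattice (3) with $N=n$. By the construction of $T_q$, the lattice $\Lambda_q$ is the image of $\Lambda$ under
$$(x_1,x')\mapsto\big(x_1,\ A_qx'+c_qx_1\eta/\sqrt n\big),\tag{6}$$
where $A_q$, $A_q^{-1}$ and $c_q$ are bounded on $Q_p$. Consider two properties of a sequence of lattices.

- **(D)** Every bounded sequence of points $(0,y)$ is at distance $o(1)$ from the lattices.
- **(S)** Every bounded sequence of lattice vectors $\ell$ has $\ell'\to0$.

Both are preserved by (6), and by bounded diagonal maps with bounded inverses. By Theorem 4 and Lemma 3, property (D) for $\Lambda$ implies $\delta_n(\epsilon)\to g_\epsilon(\kappa_1h)$, and property (S) implies $\delta_n(\epsilon)\to g_\epsilon(\kappa_2h)$. Lemma 2 now gives (a) and (b). The statement about the unrounded average follows from (L), since $S$ determines $Z$.

(c) Take $\rho=I/D$. Its law is interior to $Q_p$, so every sufficiently short $\theta$ is realized by a neighbor. We use $\theta_1=0$, which means equal means.

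Suppose $\beta>\beta_-$. Choose $1/(2\beta)<\omega<\omega_2$, and integers $m\to\infty$ with $\|m\bar a\|<m^{-\omega}$. Put $n=\lceil\|m\bar a\|^{-2}\rceil$. Then $\eta m\to0$. By (4) and (6), the dual of $\Lambda_q$ contains a vector $\xi$ with $\xi_1\to0$ and $|\xi'|\asymp1$. The corresponding character of the torus has mean
$$(1+o(1))\exp\big(2\pi i\langle\xi',\theta'\rangle-2\pi^2|\xi'|^2\big)$$
under $W(\theta')$. Taking $\theta'$ to be a small fixed multiple of $\xi'$ keeps $W(\theta')$ a constant away from $W(0)$.

Suppose $\beta<\beta_+$. Choose $2\beta<\omega<\omega_1$, and integer vectors with $|z'|\to\infty$ and $|\langle a,z\rangle|\le|a_1||z'|^{-\omega}$. Put $n=\lceil|z'|^{2+2\nu}\rceil$ for a small $\nu>0$. The corresponding $\ell\in\Lambda_q$ has $|\ell'|\asymp|z'|^{-\nu}$ and $\ell_1=o(|\ell'|)$. Take $\theta'$ of small fixed length and parallel to $\ell'$. An integer multiple of $\ell$ is within $o(1)$ of $(0,\theta')$, so the rounded outputs merge by Lemma 3(i). The unrounded averages stay apart by (L).

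(d) Put $e^t=\sqrt n$. Up to a bounded diagonal map with bounded inverse, $\Lambda$ equals
$$\operatorname{diag}(e^{(k-1)t},e^{-t},\dots,e^{-t})\,\big\{(z_1+\langle\bar a,z'\rangle,\ z'):z\in\mathbb Z^k\big\}.$$
For almost every $\bar a$, this trajectory equidistributes in the space of unimodular lattices as $t\to\infty$ [21]. In particular, it visits every nonempty open set at arbitrarily late times.

We can therefore choose times $t_i\to\infty$ at which it equals $B_i\operatorname{diag}(i^{k-1},i^{-1},\dots,i^{-1})\mathbb Z^k$, with matrices $B_i\to I$. These lattices satisfy (D). Using $\operatorname{diag}(i^{1-k},i,\dots,i)$ instead gives lattices that satisfy (S). Moving $t_i$ to the nearest value $\frac12\ln n$ changes only the bounded diagonal map.

Both limits thus occur along subsequences. By Lemma 3, every limit point lies between them. ∎

For rational $p$, we have $\kappa_2>\kappa_1$ whenever $k\ge2$. Indeed, the concave function $v_q$ is minimized at a vertex of $Q_p$, where $\Sigma_q$ is rational. The Cauchy–Schwarz inequality gives
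$$1=\langle a,\zeta_J\rangle^2\le v_q\,\zeta_J^{\mathsf T}\Sigma_q^{-1}\zeta_J .$$
Equality would make $a$ proportional to the rational vector $\Sigma_q^{-1}\zeta_J$, which is impossible for $k\ge2$. For $k=1$ the two constants agree. So, for rational $p$, the Gaussian model gives the correct limiting profile of the unrounded average exactly when the eigenvalues are commensurable.

## IV. Worked examples

All values in this section come from the formulas above.

### A. The impact of the number of shots

For a projector, the exact count is a sufficient statistic, so fewer shots are always at least as private. For a general observable reported to a fixed number of bits, the opposite can hold in the strongest sense.

**Corollary 1.** *For every $\epsilon\ge0$ and $\gamma>0$, there are an observable with three eigenvalues, a distance $d$, a precision $b$, and shot counts $n_1<n_2$ such that, with $p=1/2$ and a random offset,*
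$$\delta_{n_1}(\epsilon)\ge1-\gamma\qquad\text{and}\qquad\delta_{n_2}(0)\le\gamma .$$

*Proof.* Let $D\ge4$ be even and $\alpha=1/\sqrt2$. Give the eigenvalues $0,\alpha,1$ the ranks $D/2$, $1$ and $D/2-1$, and take $a=(1,\alpha)$. Set
$$n_*=(2^b\sqrt D)^{2/3},\qquad n_1=\lfloor n_*/R^2\rfloor,\qquad n_2=\lfloor R^2n_*\rfloor,\qquad d=\frac{R^2}{\sqrt{Dn_*}} .$$
We let $b\to\infty$ with $R$ and $D$ fixed, so Theorem 4 applies to both shot counts. The implied constants below are absolute.

Index the probabilities by eigenvalue. On $Q_{1/2}$ we have $q_0,q_1\ge1/8$ and $q_\alpha\ge1/(2D)$. In (6),
$$A_q^2=\frac{v_q}{\det\Sigma_q}=\frac{v_q}{q_0q_1q_\alpha}\asymp\frac1{q_\alpha},$$
and the term containing $c_q$ vanishes as $b\to\infty$. The covolume of $\Lambda_q$ is
$$\varrho^2=\frac{A_q}{\eta\sqrt n}\asymp\frac{(n_*/n)^{3/2}}{\sqrt{Dq_\alpha}} .$$
For $z_2\ne0$ we have $|z_2|\,|z_1+\alpha z_2|\ge c$, because $2z_1^2-z_2^2$ is a nonzero integer. Nonzero vectors with $z_2=0$ have length at least $1/\eta\to\infty$. So every nonzero vector of $\Lambda_q$ has length at least $c'\varrho$. By Minkowski's second theorem, the covering radius is $O(\varrho)$.

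At $n_1$, take $\rho=I/D$ and move weight $d$ from the eigenvalue $0$ to $\alpha$. Then $|\theta|\asymp R$ and $\varrho\asymp R^{3/2}$. For large $R$, Lemma 3(ii) with $x=R$ gives
$$\delta_{n_1}(\epsilon)\ge g_\epsilon(cR)-2(1+e^\epsilon)R^{-2}-o(1).$$
At $n_2$, all neighbors have $\varrho=O(R^{-3/2})$ and $|\theta_1|=O(R^3/\sqrt D)$. Lemma 3(i) gives
$$\delta_{n_2}(0)\le O\big(R^{-3/2}+R^3/\sqrt D\big)+o(1).$$
Choose $R$ large, then $D$, and then $b$. ∎

### B. The impact of quantum noise

Consider the two-qubit Ising observable $Z\otimes Z+X\otimes I+I\otimes X$, written in Pauli matrices. Its eigenvalues are $\pm1$ and $\pm\sqrt5$. Here $k=2$, and the vectors $\zeta_j$ are the corners of the unit square.

Take first $p=0$, $n=1000$ and $d=10^{-3}$. For the pair in Theorem 2 we have $h<0.064$, and $g_{0.3}(0.064)<2\cdot10^{-6}$. Yet the exact average has $\delta>0.36$ for every $\epsilon$.

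With $p=1/2$, the threshold moves from $\log_2n$ to $\frac32\log_2n$ bits. Crossing it raises the Gaussian parameter from $\kappa_1h=\sqrt{20/7}\,h$ to $\kappa_2h=2h$.

The gap can be far larger. Suppose that $D\ge3$, that all eigenvalues are simple, and that the nonzero ones are linearly independent over $\mathbb Q$. Then $|\Sigma_q^{-1/2}(\zeta_i-\zeta_j)|^2=1/q_i+1/q_j$, so
$$\kappa_2=(1-p)\sqrt{2D/p},\qquad\text{while}\qquad\kappa_1\le\frac{1-p}{\sqrt{pv_*}} .$$
When $v_*$ is bounded below, the ratio is exponential in the number of qubits.

## V. Conclusion and discussions

The privacy of a shot average depends on how many of its digits are published. Rounding to somewhat fewer than $\log_2n$ bits makes the Gaussian calculation valid for every observable, at negligible cost in accuracy. Beyond that precision, the answer is set by the circuit noise and the Diophantine type of the spectrum. The advice to take fewer shots is sound for the exact projector averages of [3], but it does not extend to general observables.

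Theorems 1 and 2 hold at finite $n$ in every dimension, although we have not computed the constant $C$. Theorems 3–5 are asymptotic for a fixed observable and control $\delta$ only up to an additive $o(1)$. It remains open to extend them to polynomially small $\delta$ and to a rank $k$ that grows with $n$. For large $k$, reading the low-order digits is a lattice decoding problem, so some of the leaked information may be hidden from efficient adversaries.
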